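# On predictor augmentation without invariance in canonical correlation analysis and inverse regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The predictor augmentation estimator determines the rank $d$ of a matrix by appending $r$ artificial normal variables to a $p$-dimensional predictor. Its high-dimensional theory rests on an invariance assumption that essentially requires the noise directions of the predictor to be normal. We remove this assumption for canonical correlation analysis, sliced inverse regression, sliced average variance estimation and directional regression, with sample size $n>p+r$. The main result bounds the error probability conditionally on the data. The bound involves the data only through the eigenvalues of the unaugmented matrix and, for the last two methods, a lower bound on the slice proportions. For sub-Gaussian data and nonrandom slices, it yields consistency under explicit growth conditions that permit a diverging rank, vanishing eigenvalues, or $p$ equal to a small multiple of $n$. For sliced inverse regression with fixed slices and bounded fourth moments, the estimator is consistent if $p^2/n\ll r\ll n\lambda_d^2$, where $\lambda_d$ is the smallest positive population eigenvalue. In a model with normal noise directions, we show that neither end of this range can be extended, and find the exact constant at each end.

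*Some key words*: Canonical correlation; Dimension reduction; Finite-sample bound; Order determination; Phase transition; Predictor augmentation.

## 1. INTRODUCTION

Canonical correlation analysis and the inverse regression methods summarize a predictor through the leading eigenvectors of a positive semi-definite statistic $\widehat M$. The number of eigenvectors to keep is the rank $d$ of the matrix $M$ that $\widehat M$ estimates. It can be inferred from the sample eigenvalues (Li, 1991; Zhu et al., 2006), from the sample eigenvectors (Ye & Weiss, 2003), or from both (Luo & Li, 2016). The predictor augmentation estimator of Luo & Li (2021) belongs to the last group. In the spirit of the pseudovariables of Wu et al. (2007), it appends $r$ noise variables to the predictor, recomputes the statistic, and records the weight that each eigenvector gives to the appended coordinates.

The available theory for this estimator is of three kinds. The first concerns fixed $p$. Theorem 3 of Luo & Li (2021) proves consistency when a rescaled Schur complement of the augmented statistic is contiguous to Lebesgue measure. In canonical correlation analysis with a $q$-dimensional response, and in sliced inverse regression with $q+1$ slices, the augmented statistic has rank at most $q$. If $q<p+r$, the Schur complement is singular and the contiguity assumption cannot hold.

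The second kind concerns diverging $p$. Theorem 4 of Luo & Li (2021) proves consistency when $d$ is fixed, the matrix estimator converges at a rate $\omega=o(1)$, $r=O(p)$ and $r/(p\omega)\to\infty$. It also requires the distribution of the augmented statistic to be invariant under rotations that mix the noise directions with the appended variables. As those authors explain, this is in effect a normality assumption, and they leave the general case open. The tensor extension of Radojičić et al. (2022) likewise assumes normal noise for its consistency theorem.

The third kind concerns principal component analysis of normal data with $p$ and $r$ proportional to $n$. Radojičić & Virta (2025) computed the limit of the objective function in this setting and showed that the estimator can be inconsistent. They proposed a modification that is consistent for a fixed number of distinct, sufficiently large spikes.

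In this paper we settle the case without invariance for canonical correlation analysis, sliced inverse regression (Li, 1991), sliced average variance estimation (Cook & Weisberg, 1991) and directional regression (Li & Wang, 2007). The estimator is left unchanged. We condition on the data and use only the randomness of the appended variables, so that the data need not resemble them.

Theorem 1 is the resulting finite-sample bound, which requires neither invariance nor contiguity. Theorems 2 and 3 turn it into consistency results under moment conditions. When $\omega=(p/n)^{1/2}$, the earlier condition on $r$ reads $r\gg p^{3/2}n^{-1/2}$. For sub-Gaussian data we recover this condition for the last two methods, and for the first two we weaken it to $r\gg p^2/n$ when $q=O(p)$. Theorem 4 and its corollary show that the weaker condition is sharp for sliced inverse regression. Our proofs use the structure of the four methods, whereas the theorems of Luo & Li (2021) are stated for an abstract matrix estimator.

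## 2. THE CANDIDATE MATRICES AND THE ESTIMATOR

Write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $P_{\mathcal K}$ for the orthogonal projection on a subspace $\mathcal K$. Let $\mathbb X$ be the centred $n\times p$ matrix of predictors. We assume that $\widehat\Sigma=\mathbb X^\intercal\mathbb X/n$ is nonsingular, and put $Q=n^{-1/2}\mathbb X\widehat\Sigma^{-1/2}$. The rows of $n^{1/2}Q$ are the standardized observations, and $Q^\intercal Q=I_p$. Each of the four statistics has the form $\widehat M=A(Q)A(Q)^\intercal$ for a map $A$ that depends on the responses only.

*Example* 1. In canonical correlation analysis with a $q$-dimensional response, let $F\in\mathbb R^{n\times q}$ be an orthonormal basis of the centred response columns, which we assume linearly independent. In sliced inverse regression with $H\ge2$ nonempty slices, let $q=H-1$ and let $F$ be an orthonormal basis of the span of the centred slice indicators. In both cases,
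$$A(W)=W^\intercal F.\tag{1}$$
We call these the first-order methods.

*Example* 2. Let $F$ be as for sliced inverse regression, and put $\widehat M_{\rm SIR}=Q^\intercal FF^\intercal Q$. Let slice $h$ have indicator vector $1_h$, size $n_h$ and proportion $\pi_h=n_h/n$. For sliced average variance estimation, set $\kappa=0$ and $\Pi_h={\rm diag}(1_h)-1_h1_h^\intercal/n_h$. For directional regression, set $\kappa=1$ and $\Pi_h={\rm diag}(1_h)$. Then $\Psi_h=\pi_h^{-1}Q^\intercal\Pi_hQ$ is, respectively, the within-slice covariance matrix or second moment matrix. The two statistics are
$$\sum_h\pi_h(\Psi_h-I_p)^2,\qquad 2\sum_h\pi_h(\Psi_h-I_p)^2+2\widehat M_{\rm SIR}^2+2\,{\rm tr}(\widehat M_{\rm SIR})\widehat M_{\rm SIR}.$$
The average $\sum_h\pi_h\Psi_h$ equals $I_p-\widehat M_{\rm SIR}$ in the first case and $I_p$ in the second. Therefore, with $\Pi=\sum_h\Pi_h$, $T_0=FF^\intercal$ and $T_h=\pi_h^{-1/2}\Pi_h-\pi_h^{1/2}\Pi$ for $h=1,\ldots,H$, both correspond to
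$$A(W)=(1+\kappa)^{1/2}\big(W^\intercal T_0W,\ \ldots,\ W^\intercal T_HW,\ \kappa\|W^\intercal F\|_{\rm F}W^\intercal F\big).\tag{2}$$
We call these the second-order methods.

We now recall the estimator. Let $\mathbb S$ be an $n\times r$ matrix of independent standard normal variables, independent of the data, with $r\geq1$ and $p+r<n$. Define $\widehat\Sigma^*$, $Q^*$ and $\widehat M^*=A(Q^*)A(Q^*)^\intercal$ from the centred version of $(\mathbb X,\mathbb S)$. Let $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$ be the eigenvalues of $\widehat M^*$, and let $\widehat\beta_{i,S}$ consist of the last $r$ entries of its $i$th unit eigenvector. Eigenvectors of tied eigenvalues may be chosen arbitrarily.

The augmentation is repeated $s$ times independently. Let $a_i$ be the average of $\|\widehat\beta_{i,S}\|^2$ over the replications. Let $\bar\lambda_i$ be either the average of $\widehat\lambda_i$ or its value in the first replication; our results hold for both choices. The estimator $\widehat d$ is the smallest minimizer of
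$$\Phi(k)=\sum_{i=1}^ka_i+\frac{\bar\lambda_{k+1}}{1+\sum_{i=1}^{k+1}\bar\lambda_i}\qquad(k=0,\ldots,p).\tag{3}$$

## 3. A MOTIVATING INEQUALITY

To exclude overestimation, it is enough to show that $a_{d+1}>\bar\lambda_{d+1}$. Under invariance, the noise part of an eigenvector has a uniformly distributed direction, and this gives a lower bound on $a_{d+1}$. Without invariance, one might try a perturbation expansion. However, the noise eigenvalues can be arbitrarily close to each other, and augmentation can change their eigenvectors completely. The following lemma avoids this difficulty by using the fact that the $(d+1)$th eigenvalue is the largest noise eigenvalue. All proofs are in the Appendix.

LEMMA 1. *Let $B$ and $D$ be positive semi-definite matrices of the same order, greater than $d$, and let $b_1\ge b_2\ge\cdots$ be the eigenvalues of $B$. If $d\ge1$, assume that $b_d>0$ and $b_{d+1}+\|D\|\le b_d/4$. Let $f$ and $w$ be any unit eigenvectors of $B$ and $B+D$, respectively, for their $(d+1)$th largest eigenvalues. Then $w^\intercal Dw\ge f^\intercal Df/3$.*

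When $d=0$, the inequality holds without the factor $1/3$, as a familiar consequence of the convexity of the largest eigenvalue. Lemma 1 carries this past $d$ well-separated eigenvalues. It needs no gap below $b_{d+1}$, and $w$ may be far from $f$.

LEMMA 2. *Let $A$ have more than $d$ columns and row blocks $A_1$ and $A_2$, with $p>d$ and $r$ rows. Put $N=AA^\intercal$ and $N_{jk}=A_jA_k^\intercal$. Suppose that $B=A_1^\intercal A_1$ and $D=A_2^\intercal A_2$ satisfy the assumption of Lemma 1. Let $v$ be the last $r$ entries of a unit eigenvector of $N$ for its $(d+1)$th largest eigenvalue $\zeta$. Then*
$$3\zeta\|v\|^2\ge\|A_2f\|^2,\qquad3\zeta^2\|v\|^2\ge\|N_{21}g\|^2,\tag{4}$$
*where $f$ and $g$ are any unit eigenvectors of $B$ and $N_{11}$, respectively, for the eigenvalue $b_{d+1}$.*

For a first-order method, after a change of coordinates, $A_1$ is a function of the data alone. Then $\|A_2f\|^2$ is the squared length of a random projection of a fixed vector, and has order $r/n$. For a second-order method, $A_1$ also depends on $\mathbb S$. We then use the second inequality in (4), together with rotations of the sample space that leave $N_{11}$ unchanged but randomize $N_{21}$.

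Lower bounds on the weight of an eigenvector on a set of coordinates are known for matrices with independent entries (Rudelson & Vershynin, 2016). Those results do not apply here, because the data block is arbitrary and fixed.

## 4. A FINITE-SAMPLE BOUND FOR THE ESTIMATOR

Let $\mu_1\ge\cdots\ge\mu_p$ be the eigenvalues of the unaugmented statistic $\widehat M$, and put $\mu_{p+1}=0$. For an integer $0\le d\le p$, let
$$\delta=(p+q+r)/n,\qquad\nu=\mu_{d+1}+\delta.$$
Let $\ell=1$ for a first-order method and $\ell=2$ for a second-order method. Define $\eta=\max(\eta_1,\eta_2)$, where
$$\eta_1=\nu^{\ell+1}\Big(\frac nr\Big)^{\ell},\qquad\eta_2=\frac{r+d}n\max_{1\le k\le d}\Big(\frac{1+\mu_1+\cdots+\mu_k}{\mu_k}\sum_{i=k}^d\frac1{\mu_i}\Big).\tag{5}$$
We set $\eta_2=0$ if $d=0$, and $\eta_2=\infty$ if $\mu_d=0$. The quantity $\eta_1$ controls overestimation, and $\eta_2$ controls underestimation.

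THEOREM 1. *Consider any of the four methods in §2 and any data set. For a second-order method, suppose that $\min_h\pi_h\ge\pi_0>0$. Then, for every $0\le d\le p$,*
$$P(\widehat d\ne d\mid{\rm data})\le s\,(C\eta)^{r/20}.$$
*The constant $C$ is absolute for the first-order methods, and depends only on $\pi_0$ for the second-order methods.*

The theorem involves no sampling model. The observations may be dependent, discrete or heavy-tailed, and the slices may be chosen from the data. The bound is also free of the scale and the condition number of $\widehat\Sigma$, although the estimator itself depends on them. We have not tried to optimize the exponent.

For fixed $s$, there are two ways to obtain consistency. If $\eta\to0$ in probability, any $r\ge1$ will do. If $r\to\infty$, it is enough that $\eta\le1/(2C)$ with probability tending to one, and then $\widehat M$ need not be consistent.

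Since $d$ is arbitrary, the theorem also identifies what the estimator counts. For a first-order method with bounded $d$, it returns $d$ with high probability when $\nu\ll(r/n)^{1/2}\ll\mu_d$. In this regime it acts as a threshold on the eigenvalues at a level of order $(r/n)^{1/2}$.

## 5. CONSISTENCY IN HIGH DIMENSIONS

From now on the data are independent copies of $(X,Y)$, whose distribution may change with $n$, and $Z$ is the population standardization of $X$. For the three sliced methods, we assume that the slices are nonrandom and that each has probability at least a constant $\pi_0>0$. Let $M$ be the population version of $\widehat M$, defined with these slices where relevant. Let $d$ be its rank and $\lambda_1\ge\lambda_2\ge\cdots$ its eigenvalues, with the convention $\lambda_0=1$. A sample on which $\widehat d$ is undefined counts as an error.

Let $\eta^\circ$ be the quantity $\eta$ with every $\mu_i$ replaced by $\lambda_i$, so that $\nu$ is replaced by $\delta$.

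THEOREM 2. *Suppose that $E\exp\{(u^\intercal Z)^2/K^2\}\le2$ for all unit vectors $u$. In canonical correlation analysis, suppose the same of the standardized response. Then, for each of the four methods,*
$$P(\widehat d\ne d)\le s\,(C\eta^\circ)^{r/80},$$
*where $C$ depends only on $K$ and, for the sliced methods, on $\pi_0$.*

Bounding the two quantities in (5) gives the following conditions.

COROLLARY 1. *Under the assumptions of Theorem 2, let $K$ and $s$ be fixed. Suppose that $r=o(n)$,*
$$d(r+d)(1+{\rm tr}\,M)=o(n\lambda_d^2),\tag{6}$$
*and that $(p+q)^2/n=o(r)$ for a first-order method, or $p^{3/2}n^{-1/2}=o(r)$ for a second-order method. Then $P(\widehat d=d)\to1$.*

The noise directions need not be normal, or independent of each other, or independent of the signal. Condition (6) lets $d$ diverge and $\lambda_d$ vanish. The corollary also covers fixed $p$ and $r$, including the cases noted in §1 where contiguity fails.

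Theorem 2 applies in proportional dimensions as well. Suppose that $d$ is fixed, $\lambda_d$ is bounded away from zero, $r=p\to\infty$ and $q\le p$. If $p/n$ stays below a sufficiently small constant, then $C\eta^\circ\le1/2$, and the error probability is at most $s2^{-p/80}$.

For sliced inverse regression, four moments are enough.

THEOREM 3. *For sliced inverse regression with slices as above and fixed $s$, suppose that $E(u^\intercal Z)^4\le K$ for all unit vectors $u$, with $K$ fixed. If*
$$p^2/n=o(r),\qquad r=o(n\lambda_d^2),\tag{7}$$
*then $P(\widehat d=d)\to1$.*

When $\lambda_d$ is bounded away from zero, a single appended variable therefore suffices for $p=o(n^{1/2})$. The condition $r/(p\omega)\to\infty$ with $\omega=(p/n)^{1/2}$ allows this only for $p=o(n^{1/3})$. The choice $r=\lceil p/5\rceil$, close to the one favoured by the simulations of Luo & Li (2021), satisfies (7) whenever $p=o(n\lambda_d^2)$.

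## 6. EXACT THRESHOLDS

To see whether (7) can be relaxed, we find the limit of the objective function, as Radojičić & Virta (2025) did for normal principal components. Here the objective function has to be rescaled, and the only distributional requirement is convergence of the rescaled eigenvalues and of the trace. We use the conventions $1/0=\infty$ and $1/\infty=0$.

THEOREM 4. *Consider a first-order method with $q$ and $s$ fixed, $p\ge q$, $r\to\infty$ and $p+r=o(n)$. Suppose that, in probability, ${\rm tr}\,\widehat M\to\tau$ and $(n/r)^{1/2}\mu_i\to\theta_i\in[0,\infty]$ for $i=1,\ldots,q$, where the limits are constants. Put $\theta_{q+1}=0$. Then $\widehat d\le q$ and, in probability,*
$$(n/r)^{1/2}\Phi(k)\to\psi(k)=\sum_{i=1}^k\frac1{\theta_i}+\frac{\theta_{k+1}}{1+\tau}\qquad(k=0,\ldots,q).\tag{8}$$
*If $\psi$ has a unique minimizer, then $\widehat d$ equals it with probability tending to one.*

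COROLLARY 2. *In the setting of Theorem 3, but without (7), let $H$ and $d\le H-2$ be fixed. Let $p,r\to\infty$, $p+r=o(n)$ and ${\rm tr}\,M\to\tau$. Suppose that, after a rotation, $Z$ consists of a $d$-dimensional vector $Z_{(1)}$ and a standard normal vector $Z_{(2)}$ independent of $(Z_{(1)},Y)$. Then the following statements hold.*

(i) *Let $\lambda_d$ be bounded away from zero and $nr/p^2\to\rho\in[0,\infty]$, and put*
$$\rho^*=\frac1{(H-1-d)(1+\tau)}.$$
*Then $P(\widehat d=d)\to1$ if $\rho>\rho^*$, and $P(\widehat d=H-1)\to1$ if $\rho<\rho^*$.*

(ii) *Let $d\ge1$, let $\lambda_{d-1}$ be bounded away from zero, and let $nr/p^2\to\infty$ and $n\lambda_d^2/r\to\theta^2\in[0,\infty]$. Then $P(\widehat d=d)\to1$ if $\theta^2>1+\tau$, and $P(\widehat d=d-1)\to1$ if $\theta^2<1+\tau$.*

Thus neither $o$ in (7) can be replaced by $O$, even when the noise directions are normal. For sliced inverse regression, the range of $r$ obtained under four moments is, in order of magnitude, the best possible under normality.

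Finally, we note what is not proved here. We do not know whether the condition on $r$ for the second-order methods is sharp. The results do not cover principal component analysis, independent component analysis, or sparse estimators with $p>n$. The thresholds in Corollary 2 belong to the estimator defined by (3), and are not lower bounds for other procedures.

## APPENDIX

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on nothing beyond what the statement being proved allows.

### *Proofs of Lemmas 1 and 2*

*Proof of Lemma* 1. Let $\zeta$ be the $(d+1)$th eigenvalue of $B+D$, and put $\gamma=f^\intercal Df$. Let $f_1,\ldots,f_d$ be orthonormal leading eigenvectors of $B$; they are orthogonal to $f$. For a unit vector $x=y+\alpha f$ with $y$ in their span, $x^\intercal Dx\ge\alpha^2\gamma/2-y^\intercal Dy$. Hence
$$x^\intercal(B+D)x\ge\alpha^2(b_{d+1}+\gamma/2)+\|y\|^2(b_d-\|D\|)\ge b_{d+1}+\gamma/2,$$
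where the term in $y$ is absent if $d=0$. The Courant–Fischer theorem gives $\zeta\ge b_{d+1}+\gamma/2$.

For $i\le d$ we have $(\zeta-b_i)f_i^\intercal w=f_i^\intercal Dw$ and $\zeta\le b_d/4$. Therefore
$$\sum_{i\le d}b_i(f_i^\intercal w)^2\le\frac{16}{9b_d}\|Dw\|^2\le\frac49\,w^\intercal Dw.$$
It follows that $\zeta=w^\intercal Bw+w^\intercal Dw\le b_{d+1}+(13/9)w^\intercal Dw$. The two bounds on $\zeta$ give $w^\intercal Dw\ge9\gamma/26\ge\gamma/3$. $\square$

*Proof of Lemma* 2. Let $\beta$ be the eigenvector of $N$. Take $w=\zeta^{-1/2}A^\intercal\beta$ if $\zeta>0$, and a unit null vector of $A$ otherwise. Then $w$ is a unit eigenvector of $B+D$ for $\zeta$, and $A_2w=\zeta^{1/2}v$. Lemma 1 gives the first inequality. The second follows because $A_1^\intercal g=b_{d+1}^{1/2}f$ for an admissible $f$, and $b_{d+1}\le\zeta$. $\square$

### *A change of coordinates and two auxiliary lemmas*

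In this subsection and the next, the data are fixed. Let $\mathcal L\subset\mathbb R^n$ be the orthogonal complement of the constant vector and the columns of $Q$. Put
$$\Omega=n^{-1}\mathbb S^\intercal P_{\mathcal L}\mathbb S,\qquad V=n^{-1/2}P_{\mathcal L}\mathbb S\,\Omega^{-1/2},\qquad A=A\{(Q,V)\},\qquad N=AA^\intercal.$$
Then $V$ is a uniformly distributed orthonormal $r$-frame in $\mathcal L$.

The matrices $Q^*$ and $(Q,V)$ are orthonormal bases of the same space. So $O=(Q,V)^\intercal Q^*$ is orthogonal, and (1) and (2) give $\widehat M^*=O^\intercal NO$. Let $\beta_i=(u_i^\intercal,v_i^\intercal)^\intercal$, with $v_i\in\mathbb R^r$, be the eigenvector of $N$ that corresponds to the $i$th eigenvector of $\widehat M^*$. Let $J$ and $O_{22}$ be the upper right $p\times r$ and lower right $r\times r$ blocks of $O$. Then $\widehat\beta_{i,S}=J^\intercal u_i+O_{22}^\intercal v_i$ and $J^\intercal J+O_{22}^\intercal O_{22}=I_r$. Hence
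$$(1-\|J\|^2)^{1/2}\|v_i\|-\|J^\intercal u_i\|\le\|\widehat\beta_{i,S}\|\le\|v_i\|+\|J^\intercal u_i\|.\tag{A1}$$

We use three standard facts about an $m\times r$ standard normal matrix (Vershynin, 2012, §5.3.1). Its expected norm is at most $m^{1/2}+r^{1/2}$. If $m\ge r$, its singular values lie within $r^{1/2}+x$ of $m^{1/2}$ with probability at least $1-2\exp(-x^2/2)$. A 1-Lipschitz function of its entries exceeds its mean by $x$ with probability at most $\exp(-x^2/2)$.

LEMMA A1. *Let $\delta\le1/100$ and $1\le t\le n/r$. Let $L\in\mathbb R^{n\times m}$, $U\in\mathbb R^{p\times m}$ and the symmetric $T\in\mathbb R^{n\times n}$ be fixed, with norms at most one. With probability at least $1-C\exp(-ctr)$,*
$$\|V^\intercal L\|^2+\|J^\intercal U\|^2\le\frac{Ct(r+m)}n,\qquad\|V^\intercal TV\|\le C\Big\{\frac{|{\rm tr}\,T|+p}n+\Big(\frac{tr}n\Big)^{1/2}\Big\}.$$

*Proof.* Outside an event of probability $2\exp(-cn)$, we have $I_r/4\le\Omega\le4I_r$. We work on this event. Then $\|V^\intercal L\|\le2n^{-1/2}\|L^\intercal P_{\mathcal L}\mathbb S\|$. The last norm is 1-Lipschitz in $\mathbb S$ and has mean at most $m^{1/2}+r^{1/2}$, which gives the bound for $V^\intercal L$.

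The matrix $J$ is $\widehat\Sigma^{-1/2}$ times the upper right block of $(\widehat\Sigma^*)^{1/2}$. Apply block inversion in
$$(\widehat\Sigma^*)^{1/2}=\frac2\pi\int_0^\infty\{I-x^2(\widehat\Sigma^*+x^2I)^{-1}\}\,dx.$$
This gives
$$U^\intercal J=\frac2{\pi n^{1/2}}\int_0^\infty L_x^\intercal\mathbb S\,\Omega_x^{-1}\,dx,\qquad L_x=x^2Q(\widehat\Sigma+x^2I_p)^{-1}U,$$
where $\Omega_x$ is the Schur complement of the upper left block of $\widehat\Sigma^*+x^2I$. Here $\|L_x\|\le1$ and $\Omega_x\ge\Omega+x^2I_r$. Thus
$$\|U^\intercal J\|\le\frac2{n^{1/2}}\int_0^\infty\frac{\|L_x^\intercal\mathbb S\|}{\pi(x^2+1/4)}\,dx.$$
The weight $1/\{\pi(x^2+1/4)\}$ integrates to one. So this integral is again 1-Lipschitz in $\mathbb S$ with mean at most $m^{1/2}+r^{1/2}$, and the bound for $J^\intercal U$ follows.

Finally, put $T'=P_{\mathcal L}TP_{\mathcal L}$. Then $\|V^\intercal TV\|\le4n^{-1}\|\mathbb S^\intercal T'\mathbb S\|$ and $|{\rm tr}\,T'|\le|{\rm tr}\,T|+p+1$. For a unit vector $x$, the variable $x^\intercal\mathbb S^\intercal T'\mathbb Sx$ is a weighted sum of $n$ independent $\chi_1^2$ variables with weights in $[-1,1]$. By Bernstein's inequality, it is within $C(ntr)^{1/2}$ of ${\rm tr}\,T'$ with probability at least $1-2\exp(-4tr)$. A union bound over a $1/4$-net of the sphere, with at most $9^r$ points, completes the proof. $\square$

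LEMMA A2. (i) *Let $\xi$ consist of the first $j\le m-2$ coordinates of a uniform unit vector in $\mathbb R^m$. For all $y$ and $\epsilon>0$,*
$$P(\|\xi-y\|^2\le\epsilon j/m)\le(3\epsilon)^{j/2}.$$

(ii) *Let $\Theta$ be a uniform orthonormal $r$-frame in $\mathbb R^m$, with $r\le m-2$. Let $P_0$ be an orthogonal projection whose rank and nullity are at least $\max(2,\alpha m)$, where $\alpha>0$. For every unit vector $x$, and all $y$ and $\epsilon>0$,*
$$P(\|\Theta^\intercal P_0\Theta x-y\|^2\le\epsilon r/m)\le(C\epsilon)^{r/4}+C\exp(-cm),$$
*where the constants depend only on $\alpha$.*

*Proof.* The density of $\xi$ is at most $\pi^{-j/2}\Gamma(m/2)/\Gamma\{(m-j)/2\}\le\{m/(2\pi)\}^{j/2}$. A ball of radius $a$ in $\mathbb R^j$ has volume at most $(2\pi ea^2/j)^{j/2}$. This proves (i).

For (ii), by rotation we may take $x$ to be the first coordinate vector. Let $z$ be the first column of $\Theta$. The first entry of $\Theta^\intercal P_0\Theta x$ is $b=z^\intercal P_0z$, a beta variable with both parameters at least $\max(1,\alpha m/2)$. By Stirling's formula its density is at most $Cm^{1/2}$, which settles the case $r=1$.

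Let $r\ge2$. Given $z$, the other columns of $\Theta$ form a uniform frame in $z^\perp$, and $\|P_0z-bz\|^2=b(1-b)$. The remaining $r-1$ entries are therefore distributed as $\{b(1-b)\}^{1/2}$ times the first $r-1$ coordinates of a uniform unit vector in $\mathbb R^{m-1}$. By chi-squared concentration, $b(1-b)\ge c$ outside an event of probability $C\exp(-cm)$. Part (i) and $(r-1)/2\ge r/4$ give the result. $\square$

### *Proof of Theorem 1*

Put $t=c_0\eta^{-1/5}$, where $c_0>0$ is a small constant. The constants $c$ and $C$ in Steps 1–5 do not depend on $c_0$. By enlarging the constant in the theorem, we may assume that $t\ge1$. From (5) and $\nu\geq r/n$,
$$r/n\le\delta\le\nu\le\eta,\qquad\nu^2\le\eta r/n,\qquad t\eta\le t^5\eta=c_0^5.$$
If $d\ge1$, then also $r/n\le\eta\mu_d^2$, so that
$$\nu\le\eta\mu_d.\tag{A2}$$

We first consider a single replication. Call an event *likely* if it fails with probability at most $(C/t)^{r/4}$. The intersection of a bounded number of likely events is likely. Since $tr\le n$, so is any event that fails with probability at most $C\exp(-ctr)$ or $C\exp(-cn)$. Each step is carried out on the likely events found before it.

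*Step* 1: *the size of the perturbation.* Let $A_0=A\{(Q,0)\}$ and $\Delta=A-A_0$, so that $A_0A_0^\intercal={\rm diag}(\widehat M,0)$. Let $U_0=(U^\intercal,0)^\intercal$ and $R$ contain the leading $d$ left and right singular vectors of $A_0$. We claim that the following bounds are likely:
$$\|\Delta\|^2+\|J\|^2\le Ct\delta,\qquad\|\Delta R\|^2+\|\Delta^\intercal U_0\|^2+\|J^\intercal U\|^2\le Ct(r+d)/n.\tag{A3}$$
The bounds involving $J$ follow from Lemma A1, applied to $I_p$ and to $U$. For a first-order method, the only nonzero block of $\Delta$ is the lower block $V^\intercal F$. Then $\Delta^\intercal U_0=0$, and we apply Lemma A1 to $F$ and $FR$.

For a second-order method, $H$, $\|T_h\|$ and $|{\rm tr}\,T_h|$ are bounded by $C$. The first $H+1$ column blocks of $\Delta$ are $(1+\kappa)^{1/2}$ times
$$\begin{pmatrix}0&G_h^\intercal\\G_h&V^\intercal T_hV\end{pmatrix},\qquad G_h=V^\intercal T_hQ\quad(h=0,\ldots,H),$$
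and the last block has norm at most $C\|V^\intercal F\|_{\rm F}$. By Lemma A1, it is likely that
$$\|G_h\|^2+\|V^\intercal T_hV\|^2\le Ct\delta,\qquad\|V^\intercal F\|_{\rm F}^2\le Ctr/n.\tag{A4}$$
This bounds $\|\Delta\|$. The rows of $R$ that correspond to zero columns of $A_0$ vanish. Hence, apart from the contribution of the last block, $\Delta R$ and $\Delta^\intercal U_0$ consist of a bounded number of blocks $V^\intercal L$, where $L$ is fixed, has $d$ columns and has norm at most $C$. Lemma A1 now gives (A3).

By Weyl's inequality, $|\widehat\lambda_i^{1/2}-\mu_i^{1/2}|\le\|\Delta\|$. For small $c_0$, (A2) and (A3) imply
$$\mu_i/2\le\widehat\lambda_i\le2\mu_i\quad(i\le d),\qquad\widehat\lambda_{d+1}\le C_1t\nu,\tag{A5}$$
for a constant $C_1$. The eigenvalues $b_i$ of $N_{11}$ satisfy $b_{d+1}\le\widehat\lambda_{d+1}$ and, if $d\ge1$, $b_d^{1/2}\ge\mu_d^{1/2}-\|\Delta\|$. Also $\|A_2\|\le\|\Delta\|$. So the separation assumption of Lemma 2 holds.

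*Step* 2: *the signal eigenvectors.* This step follows the usual argument for singular subspaces (Wedin, 1972). Fix $i\le d$, and put
$$w_i=\widehat\lambda_i^{-1/2}A^\intercal\beta_i,\qquad x=\|(I-U_0U_0^\intercal)\beta_i\|,\qquad y=\|(I-RR^\intercal)w_i\|.$$
Projecting the two singular vector equations gives
$$\widehat\lambda_i^{1/2}x\le(\mu_{d+1}^{1/2}+\|\Delta\|)y+\|\Delta R\|,\qquad\widehat\lambda_i^{1/2}y\le(\mu_{d+1}^{1/2}+\|\Delta\|)x+\|\Delta^\intercal U_0\|.$$
By (A2) and (A3), $\widehat\lambda_i^{1/2}-\mu_{d+1}^{1/2}-\|\Delta\|\ge\mu_i^{1/2}/2$. Therefore $x^2\le Ct(r+d)/(n\mu_i)$. Moreover $\|v_i\|\le x$, $\|J^\intercal u_i\|\le\|J^\intercal U\|+x$ and $\mu_1\le C$. From (A1),
$$\|\widehat\beta_{i,S}\|^2\le\frac{Ct(r+d)}{n\mu_i}\qquad(i\le d).\tag{A6}$$

*Step* 3: *the first noise eigenvector of a first-order method.* Overestimation is impossible for any method if $d=p$. For a first-order method, $\mu_d>0$ forces $d\le q$. If $d=q$, then $\bar\lambda_{d+1}=0$, so $\Phi(k)\ge\Phi(d)$ for $k>d$ and overestimation is again impossible. We exclude these cases in Steps 3–5.

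Let $f$ be a unit eigenvector of $A_1^\intercal A_1=F^\intercal QQ^\intercal F$ for $\mu_{d+1}$. It does not depend on $\mathbb S$, and $\|P_{\mathcal L}Ff\|^2=1-\mu_{d+1}\ge1/2$. By Lemma A2(i), it is likely that $\|A_2f\|^2=\|V^\intercal Ff\|^2\ge cr/(tn)$. Lemma 2 and (A5) give
$$\|v_{d+1}\|^2\ge\frac{cr}{t^2n\nu}=\frac{c\nu}{t^2\eta_1}.\tag{A7}$$

*Step* 4: *the upper left block for a second-order method.* By (2), $N_{11}=\widehat M+D$, where
$$D=(1+\kappa)\Big(\sum_{h=0}^HG_h^\intercal G_h+\kappa\|V^\intercal F\|_{\rm F}^2\,Q^\intercal FF^\intercal Q\Big).$$
This matrix is positive semi-definite, and $\|D\|\le Ct\delta$ by (A4). For every unit vector $x$, (2) also gives
$$\|F^\intercal Qx\|^4\le\|Q^\intercal T_0Qx\|^2\le x^\intercal\widehat Mx,\qquad\|Q^\intercal T_1Qx\|^2\le x^\intercal\widehat Mx.\tag{A8}$$

Let $f$ now be a fixed unit eigenvector of $\widehat M$ for $\mu_{d+1}$, and put $z=Qf$. The $\Pi_h$ are mutually orthogonal projections and $\pi_0\le\pi_1\le1-\pi_0$. Hence
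$$\|T_1z\|^2\ge\pi_0^2\|\Pi z\|^2\ge\pi_0^2(1-\|F^\intercal z\|^2).$$
The matrix $T_1$ maps the constant unit vector to a vector of length at most one in the span of $F$. So the projection of $T_1z$ on the constants has length at most $\|F^\intercal z\|$. With (A8), this gives
$$\|P_{\mathcal L}T_1z\|^2\ge\pi_0^2(1-\nu^{1/2})-\nu^{1/2}-\nu\ge\pi_0^2/2.$$
By Lemma A2(i), it is likely that $f^\intercal Df\ge\|G_1f\|^2\ge cr/(tn)$.

Let $g$ be a unit eigenvector of $N_{11}$ for its $(d+1)$th eigenvalue, chosen as a measurable function of $N_{11}$. By (A2), Lemma 1 applies to $\widehat M$ and $D$, and yields $g^\intercal Dg\ge cr/(tn)$. We also have $g^\intercal\widehat Mg\le\widehat\lambda_{d+1}\le C_1t\nu$. By (A4) and (A8), the term $h=0$ and the last term of $D$ contribute to $g^\intercal Dg$ at most
$$C\|V^\intercal F\|_{\rm F}^2\|F^\intercal Qg\|^2\le C\frac{tr}n(t\nu)^{1/2}\le Cc_0^{5/2}\frac r{tn}.$$
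For small $c_0$, therefore, $\sum_{h=1}^H\|G_hg\|^2\ge cr/(tn)$.

Put $x_h=\pi_h^{-1/2}G_hg$ for $h=1,\ldots,H$. Since $\sum_{h\ge1}\pi_h^{1/2}T_h=0$, we have $\sum_h\pi_hx_h=0$. Consequently,
$$\max_{h,k}\|x_h-x_k\|^2\ge\sum_{h,k}\pi_h\pi_k\|x_h-x_k\|^2=2\sum_h\pi_h\|x_h\|^2\ge\frac{cr}{tn}.\tag{A9}$$

*Step* 5: *the off-diagonal block for a second-order method.* Let $\mathcal K_j$ consist of the vectors of $\mathcal L$ that are supported on slice $j$. Its dimension is at least $n_j-p-1\ge\pi_0n/2$. Fix $h\ne k$, put $\mathcal K=\mathcal K_h\oplus\mathcal K_k$, and write
$$P_{\mathcal K}V=\Theta\Lambda^{1/2},\qquad\Lambda=V^\intercal P_{\mathcal K}V=\Omega^{-1/2}(n^{-1}\mathbb S^\intercal P_{\mathcal K}\mathbb S)\Omega^{-1/2}.$$
By the bounds on normal singular values, $\Lambda\ge cI_r$ is likely. Let $\mathcal G$ be the $\sigma$-field generated by $\Lambda$ and $(I-P_{\mathcal K})V$. Orthogonal transformations of $\mathcal K$ preserve the law of $V$. Hence, given $\mathcal G$, the frame $\Theta$ is uniform in $\mathcal K$.

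Each $\Pi_j$ is the identity on $\mathcal K_j$ and vanishes on $\mathcal K_i$ for $i\ne j$, so it commutes with $P_{\mathcal K}$. The columns of $F$ and of every $T_jQ$ are orthogonal to $\mathcal K$. It follows that $V^\intercal F$, the $G_j$, $N_{11}$, $g$ and the $x_j$ are all $\mathcal G$-measurable.

By (2), the only part of $N_{21}g$ that may fail to be $\mathcal G$-measurable is
$$(1+\kappa)\sum_{j=1}^HV^\intercal T_jVG_jg=(1+\kappa)\sum_{j=1}^HV^\intercal\Pi_jVx_j,$$
where we used $\sum_j\pi_jx_j=0$. Since $\Theta^\intercal P_{\mathcal K_h}\Theta+\Theta^\intercal P_{\mathcal K_k}\Theta=I_r$, there is a $\mathcal G$-measurable vector $y$ such that
$$N_{21}g=y+(1+\kappa)\Lambda^{1/2}\,\Theta^\intercal P_{\mathcal K_h}\Theta\,\Lambda^{1/2}(x_h-x_k).$$
Apply Lemma A2(ii) conditionally on $\mathcal G$ alone, with $\epsilon=1/t$. It shows that
$$\|N_{21}g\|^2\ge\frac{cr}{tn}\|x_h-x_k\|^2$$
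is likely. We intersect these events over the boundedly many pairs $(h,k)$. Then (A9), Lemma 2 and (A5) give
$$\|v_{d+1}\|^2\ge\frac{cr^2}{t^4n^2\nu^2}=\frac{c\nu}{t^4\eta_1}.\tag{A10}$$

*Step* 6: *conclusion.* Both (A7) and (A10) imply $\|v_{d+1}\|^2\ge cc_0^{-5}t\nu$, whereas $\|J\|^2\le Ct\nu$. If $c_0$ is small enough, (A1) gives
$$\|\widehat\beta_{d+1,S}\|^2>C_1t\nu.\tag{A11}$$
Fix such a $c_0$. Outside an event of probability at most $s(C/t)^{r/4}\le s(C'\eta)^{r/20}$, the bounds (A5) and (A6) hold in every replication, and so does (A11) unless overestimation is impossible. The bounds are nonrandom, so they pass to $\bar\lambda_i$ and $a_i$.

For $k>d$, (A5) and (A11) give $\Phi(k)-\Phi(d)\ge a_{d+1}-\bar\lambda_{d+1}>0$. For $1\le k\le d$, we have $\bar\lambda_{d+1}\le\mu_k/4$ by (A2), and therefore
$$\Phi(k-1)-\Phi(d)\ge\frac{\bar\lambda_k-\bar\lambda_{d+1}}{1+\sum_{i\le k}\bar\lambda_i}-\sum_{i=k}^da_i\ge\Big(\frac18-Ct\eta_2\Big)\frac{\mu_k}{1+\sum_{i\le k}\mu_i}>0.$$
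Hence $\widehat d=d$. $\square$

### *Proofs of the results in §5*

The $\mu_i$ do not change under nonsingular affine transformations of $X$, or of $Y$ in canonical correlation analysis. To bound them, we may therefore take these vectors to be standardized.

*Proof of Theorem* 2. We may assume that $\eta^\circ$ is small. Put $t=(\eta^\circ)^{-1/4}$. As in the proof of Theorem 1, $\delta\le\eta^\circ$ and $\delta\le\eta^\circ\lambda_d$.

We use the following result (Vershynin, 2012, Remark 5.40). For $n$ independent copies of a vector in $\mathbb R^m$ with bounded sub-Gaussian norm, and $m+x\le n$, the sample second moment matrix is within $C\{(m+x)/n\}^{1/2}$ of its mean in spectral norm, with probability at least $1-2\exp(-x)$. We take $x=tr$. In canonical correlation analysis, we apply the result to $(1,Z^\intercal,Y^\intercal)^\intercal$. For the sliced methods, we apply it to $(1,Z^\intercal)^\intercal$ multiplied by each slice indicator. Outside an event of probability $C\exp(-tr)$, all these moment matrices have errors at most $C(t\delta)^{1/2}$. In particular, $\min_h\pi_h\ge\pi_0/2$.

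In canonical correlation analysis, $\widehat M$ has the factor $\widehat\Sigma^{-1/2}\widehat\Sigma_{XY}\widehat\Sigma_{YY}^{-1/2}$. For the sliced methods it has the factor (1) or (2), in which $Q^\intercal F$ may be replaced by the matrix with columns $\pi_h^{1/2}\bar z_h$, where $\bar z_h$ is the slice mean of the standardized observations. These factors are built from the above moments by a bounded number of sums, products, vector norms, and powers $\pm1/2$ or $-1$. The powers are taken of scalars bounded away from zero or of matrices close to the identity. Each operation is Lipschitz in the spectral norm on the relevant bounded set, with a constant free of the dimension. Weyl's inequality thus gives
$$\max_i|\mu_i^{1/2}-\lambda_i^{1/2}|\le C(t\delta)^{1/2}.$$

It follows that $\nu\le Ct\delta$, and that $\lambda_i/2\le\mu_i\le2\lambda_i$ for $i\le d$. Hence $\eta\le Ct^3\eta^\circ=C(\eta^\circ)^{1/4}$. By Theorem 1,
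$$P(\widehat d\ne d)\le s\{C(\eta^\circ)^{1/4}\}^{r/20}+C\exp(-tr)\le s(C'\eta^\circ)^{r/80}.\qquad\square$$

*Proof of Corollary* 1. The population version of $\eta_1$ is at most $4(p+q)^{\ell+1}/(nr^\ell)+4r/n$, and $q$ is bounded when $\ell=2$. The population version of $\eta_2$ is at most $d(r+d)(1+{\rm tr}\,M)/(n\lambda_d^2)$. So $\eta^\circ\to0$. $\square$

*Proof of Theorem* 3. Here $d<H\le1/\pi_0$ and $\lambda_d\le1$, so (7) implies $p+r=o(n)$. Oliveira (2016) proved that, under our moment condition, the smallest eigenvalue of $n^{-1}\sum_iZ_iZ_i^\intercal$ is at least $1-C\{K(p+2x)/n\}^{1/2}$ with probability at least $1-2\exp(-x)$, for an absolute constant $C$. The sample mean of the $Z_i$ has expected squared norm $p/n$. Hence $\widehat\Sigma\ge I_p/2$ with probability tending to one.

Put $L=n^{-1/2}\mathbb X^\intercal F$, so that $\widehat M=\widehat\Sigma^{-1/2}LL^\intercal\widehat\Sigma^{-1/2}$. Let $\Gamma$ be an orthonormal basis of the null space of $M$, and put $y_h=n^{-1}\sum_{i\in{\rm slice}\ h}\Gamma^\intercal Z_i$. Each $y_h$ is an average of $n$ independent vectors with mean zero, and $\sum_hE\|y_h\|^2=(p-d)/n$. Therefore
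$$\|\Gamma^\intercal L\|_{\rm F}^2\le\sum_h\pi_h^{-1}\|y_h\|^2=O_P(p/n).$$
The Courant–Fischer theorem, applied to $\|L^\intercal u\|^2/u^\intercal\widehat\Sigma u$, gives $\mu_{d+1}=O_P(p/n)$.

If $d\ge1$, restrict the same quotient to the column space of $M$. This space has bounded dimension, and on it the sample covariance matrix and the slice means have errors $O_P(n^{-1/2})$, as do the slice proportions. Thus $\mu_d^{1/2}\ge\lambda_d^{1/2}-O_P(n^{-1/2})$. Since $n\lambda_d\to\infty$, we have $\mu_d\ge\lambda_d/2$ with probability tending to one.

Consequently $\eta_1=O_P\{p^2/(nr)+r/n\}$ and $\eta_2=O_P\{r/(n\lambda_d^2)\}$. Both tend to zero in probability, and Theorem 1 applies. $\square$

### *Proofs of the results in §6*

*Proof of Theorem* 4. Put $\gamma=r/n$ and $B=F^\intercal QQ^\intercal F$, whose eigenvalues are $\mu_1,\ldots,\mu_q$. Given the data, the columns of $F^\intercal P_{\mathcal L}\mathbb S$ are independent $N(0,I_q-B)$ vectors. Also $\|\Omega-I_r\|=o_P(1)$. As $q$ is fixed and $r\to\infty$,
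$$F^\intercal VV^\intercal F=\gamma(I_q-B)+o_P(\gamma).\tag{A12}$$
Since $A^\intercal A=B+F^\intercal VV^\intercal F$, it follows that
$$\widehat\lambda_i=\mu_i+\gamma(1-\mu_i)+o_P(\gamma)\qquad(i\le q).\tag{A13}$$
These eigenvalues are positive with probability tending to one. All later eigenvalues vanish, so $\widehat d\le q$.

For $i\le q$, let $w_i=\widehat\lambda_i^{-1/2}A^\intercal\beta_i$. By (A12),
$$\widehat\lambda_i\|v_i\|^2=\|V^\intercal Fw_i\|^2=\gamma\{1-w_i^\intercal Bw_i+o_P(1)\},\qquad0\le w_i^\intercal Bw_i\le\widehat\lambda_i\le1.$$
By (A13), $\gamma^{-1/2}\widehat\lambda_i\to\theta_i$, and $\widehat\lambda_i\to0$ if $\theta_i<\infty$. In all cases, $\gamma^{-1/2}\|v_i\|^2\to1/\theta_i$ in probability.

The vector $u_i=\widehat\lambda_i^{-1/2}Q^\intercal Fw_i$ lies in a space of dimension at most $q$ that is determined by the data. Lemma A1 with $t=1$ gives $\|J^\intercal u_i\|=O_P(\gamma^{1/2})$ and $\|J\|=o_P(1)$. By (A1), $\gamma^{-1/2}a_i\to1/\theta_i$.

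If $\theta_{k+1}<\infty$, the denominator in (3) tends to $1+\tau$. Otherwise the rescaled numerator diverges, while the denominator is at most $1+q$. This proves (8). Finally, $\psi$ is finite when $k$ is the number of infinite $\theta_i$. So its minimum is finite, and the last assertion follows. $\square$

*Proof of Corollary* 2. Here $q=H-1$. Let $\mu_i^0$ be the eigenvalues obtained from $Z_{(1)}$ alone, with $\mu_i^0=0$ for $i>d$. The fourth moment bound gives $(\mu_i^0)^{1/2}=\lambda_i^{1/2}+O_P(n^{-1/2})$ for $i\le d$.

The vector $Z_{(2)}$ is itself a normal augmentation of $Z_{(1)}$, of dimension $p-d\to\infty$. The derivation of (A13) remains valid when the predictor has fewer than $q$ components, with the list of eigenvalues completed by zeros. It yields
$$\mu_i=\mu_i^0+(p/n)\{1-\mu_i^0+o_P(1)\}\qquad(i\le q).$$
In particular, ${\rm tr}\,\widehat M\to\tau$ in probability.

In case (i), $\theta_i=\infty$ for $i\le d$ and $\theta_i=\rho^{-1/2}$ for $d<i\le q$. Then $\psi(k)=\infty$ for $k<d$, and
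$$\psi(k)=(k-d)\rho^{1/2}+\frac{\rho^{-1/2}}{1+\tau}\quad(d\le k<q),\qquad\psi(q)=(q-d)\rho^{1/2},$$
where the term $(k-d)\rho^{1/2}$ is absent when $k=d$. The unique minimizer is $d$ if $\rho>\rho^*$, and $q$ if $\rho<\rho^*$.

In case (ii), $\theta_i=\infty$ for $i<d$, $\theta_d=\theta$, and $\theta_i=0$ for $i>d$. The only values of $\psi$ that can be finite are $\psi(d-1)=\theta/(1+\tau)$ and $\psi(d)=1/\theta$. Theorem 4 completes the proof. $\square$
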